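# Nested Mixtures of Markov Chains and the Interleaving Tree of a Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in how many ways a stationary stream can be written as an interleaving of independent streams on disjoint alphabets, with no assumption on the memory of the components or of the switch. We show that components of two representations can overlap only if the switch among their three pieces is an urn scheme of Pólya type. Consequently, every ergodic source has a canonical decomposition into a tree of prime and memoryless switches. For trees of Markov chains, of any depth, we infer the tree and the chains exactly from one stream in polynomial time.

## 1 Introduction

This paper concerns interleavings whose components may themselves be interleavings. Batu, Guha and Kannan [1] introduced the problem of separating Markov chains on disjoint state sets after a switch has merged their outputs. Such a merged stream is usually not Markov, but it can be fed to another switch. This happens when threads share a process and processes share a processor, or when traffic passes through several multiplexers. Does the final stream determine the hierarchy that produced it, and can the hierarchy be found efficiently?

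The algorithm of [1] treats one level of interleaving and assumes that the switch can select each chain twice in a row. The strongest uniqueness results we know are those of Seroussi, Szpankowski and Weinberger [9], for components and switches of finite memory. Say that one component *dominates* another if the second can be selected only boundedly often between selections of the first. They describe all representations when there is no domination, and give partial results when domination is never mutual and no component is memoryless. Nesting appears in their Example 2, as a source of ambiguity. Their consistent estimator searches over all partitions of the alphabet. We describe all representations without assuming finite memory and without any condition on domination.

Our decomposition follows the pattern of the modular decomposition of graphs and Boolean functions [4, 7]. The main work is to show that random sequences have the closure property on which that theory rests. For exchangeable sequences, our key lemma amounts to the characterization of the Dirichlet distribution by neutrality [5, 6], and its proof is in the spirit of the moment method of [2]. Here exchangeability is not assumed, and a further, periodic family of solutions appears.

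### 1.1 Our Model

Let $\Sigma$ be an alphabet of $n\ge2$ symbols. A *source* is a stationary random sequence in which every symbol almost surely occurs infinitely often. We identify sources with the same law.

Let $V_1,\dots,V_k$ partition $\Sigma$. An *interleaving* is built from a source on each $V_l$ and a source on $\{1,\dots,k\}$, the *switch*, all independent. Whenever the switch outputs $l$, the stream takes the next unused symbol of the $l$-th source.

For nonempty $V\subseteq\Sigma$, let $X|V$ be the subsequence of $X$ formed by the symbols in $V$. Let $X/V$ be $X$ with every symbol of $V$ replaced by $*$. We call $V$ a *module* if $X|V$ and $X/V$ are independent. The modules are exactly the alphabets of components in representations of $X$ as an interleaving (Lemma 1). A source is *prime* if its only modules are the singletons and the whole alphabet.

A *nested interleaving* is given by a rooted tree whose leaves are the symbols. We identify each node with the set of leaves below it. Every internal node has at least two children and carries a switch on its children, and the switches are independent. At each step a token descends from the root, using one output of each switch it meets, and the leaf it reaches is emitted.

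- A nested interleaving is *reduced* if each switch is prime or memoryless (i.i.d.), and no node with a memoryless switch has a child with a memoryless switch.
- It is a *nested Markov mixture* if each switch is an irreducible aperiodic Markov chain. Depth two is the chain-dependent mixture model of [1].

A memoryless chain at a non-root node of a nested Markov mixture can be absorbed into its parent, as in [1, Proposition 1]. We call the mixture *normalized* if no such chain remains.

### 1.2 Our Results

Two sets *overlap* if they intersect and neither contains the other. *Urn sources*, defined in Section 2, are of three kinds: i.i.d. draws, Pólya's urn, and periodic repetition of a uniformly shuffled word. The first three theorems are proved in Section 3.

**Theorem 1.** *Let $A$ and $B$ be overlapping modules of a source $X$. Then $A\cup B$ is a module, and $X|(A\cup B)$ is an interleaving of sources on $A\setminus B$, $A\cap B$ and $B\setminus A$ whose switch is an urn source. If $X$ is ergodic, this switch is memoryless.*

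**Theorem 2.** *Every source is a nested interleaving of prime and urn switches in which the modules are exactly the nodes and the nonempty unions of children of a node with an urn switch. For an ergodic source this representation is reduced, and it is the only reduced representation.*

We call this tree the *interleaving tree*. It lists all the one-level representations of a source. For an ergodic source, two of them can differ only in where they cut the tree and in how they group the children of memoryless nodes.

**Theorem 3.** *The interleaving tree of any source can be computed in polynomial time from $O(n^3\log n)$ independence queries of the form given in Section 3.3.*

For Markov switches we need no oracle. We prove the following in Section 4.

**Theorem 4.** *Consider a normalized nested Markov mixture in which every transition probability is a fraction with denominator at most $Q$ and every symbol has stationary frequency at least $\mu$. Given $Q$, $\mu$ and $\varepsilon$, we can infer the tree and all transition matrices exactly, with probability at least $1-\varepsilon$, from one stream with arbitrary initial states. The stream length and running time are polynomial in $Q$, $1/\mu$ and $\log(1/\varepsilon)$.*

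The polynomial does not depend on the depth, and no self-transitions are required. At depth two, $1/\mu$ can be taken polynomial in the cover times used in [1]. So, for aperiodic switches, the theorem also removes the assumption $\alpha_{ii}\neq0$ made there.

## 2 Preliminaries and Notation

We use $w|V$ and $w/V$ for finite words too. We write $|w|_i$ for the number of occurrences of $i$ in $w$. For a partition $\Pi$, the sequence $X/\Pi$ records the block of each symbol.

**Lemma 1.** *Let $X$ be a source.*

*(a) If $V$ is a module, then $X|V$ is a source, and it is ergodic if $X$ is.*

*(b) All blocks of $\Pi$ are modules if and only if $X/\Pi$ and the $X|V$, $V\in\Pi$, are mutually independent.*

*(c) A subset of a module $V$ is a module of $X$ if and only if it is a module of $X|V$.*

*(d) If all blocks of $\Pi$ are modules, a union of blocks is a module of $X$ if and only if these blocks form a module of $X/\Pi$.*

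*Proof.* (a) Let $\sigma$ be the shift, $F$ the law of $X|V$, and $p=\Pr[X_1\in V]>0$. Shifting $X$ shifts $X|V$ if $X_1\in V$ and fixes it otherwise. This event is independent of $X|V$, so $F=p\,\sigma F+(1-p)F$, and $F=\sigma F$. An invariant event of $X|V$ is an invariant event of $X$.

(b) $X/V$ carries the same information as $X/\Pi$ together with the substreams of the other blocks. So all blocks are modules exactly when each substream is independent of all the remaining sequences jointly.

(c) For $U\subseteq V$, the sequence $X/U$ carries the same information as the pair $((X|V)/U,\ X/V)$, and $X/V$ is independent of $X|V$.

(d) For a union $U$ of blocks, $X|U$ corresponds to $(X/\Pi)|U$ together with the substreams inside $U$. Likewise $X/U$ corresponds to $(X/\Pi)/U$ together with those outside. Apply (b). ∎

For a positive probability vector $p$ and a real $\delta$, put
$$x^{[t]}=\prod_{j=0}^{t-1}(x+j\delta),\qquad \omega(w)=\prod_i p_i^{[|w|_i]} .$$
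Then
$$\sum_i\omega(wi)=(1+|w|\delta)\,\omega(w).\tag{1}$$

**Definition 1.** *For $\delta\geq0$, the* urn source $(p,\delta)$ *begins with $w$ with probability $\omega(w)/1^{[|w|]}$. For $\delta=-1/m$, where every $mp_i$ is an integer, it repeats forever a uniformly random word having $mp_i$ copies of each $i$. The same formula then holds for $|w|\le m$.*

The case $\delta=0$ is memoryless, and $\delta>0$ is Pólya's urn. The source determines $\delta$, because a word $ij$ with $i\ne j$ has probability $p_ip_j/(1+\delta)$.

**Proposition 1.** *Every nonempty set $V$ is a module of an urn source $X$. With $p_V=\sum_{i\in V}p_i$, the sources $X|V$ and $X/V$ are urn sources with parameters $\delta/p_V$ and $\delta$. An ergodic urn source on three or more symbols is memoryless.*

*Proof.* If $w|V$ has length $s$, then
$$\frac{\omega(w)}{1^{[|w|]}}=\frac{\prod_{i\in V}p_i^{[|w|_i]}}{p_V^{[s]}}\cdot\frac{p_V^{[s]}\prod_{i\notin V}p_i^{[|w|_i]}}{1^{[|w|]}} .$$
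For $\delta<0$, apply this to one period. For the last claim, the limiting frequencies are random when $\delta>0$. When $\delta<0$, three symbols allow two periods that are not rotations of each other. ∎

**Example.** Theorem 1 fails without stationarity. Concatenate independent blocks, each equal to $acbd$ or $cab$ with probability $1/2$. The substreams on $\{a,b\}$ and $\{b,c\}$ are deterministic, so both sets satisfy the definition of a module. Their union does not, because the positions of $d$ reveal its substream.

## 3 Arbitrary Stationary Sources

### 3.1 Overlapping Modules

We begin with three symbols.

**Lemma 2.** *Let $Y$ be a random sequence on $\{a,b,c\}$, not necessarily stationary, in which each symbol almost surely occurs infinitely often. Put $A=\{a,b\}$ and $B=\{b,c\}$. Suppose that $Y|A$ is stationary and independent of $Y/A$, and likewise for $B$. Then $Y$ is an urn source.*

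*Proof.* Let $R,F,G,H,K$ give the prefix probabilities of $Y$, $Y|A$, $Y/A$, $Y|B$, $Y/B$. Then
$$R(w)=F(w|A)\,G(w/A)=H(w|B)\,K(w/B).\tag{2}$$
To *refill* the $A$-positions of $w$ is to change $w|A$ while keeping $w/A$. The hypotheses are symmetric in $a$ and $c$.

*Lengths one and two.* By stationarity, $F(a),F(b),H(b),H(c)$ are positive and $F(ab)=F(ba)>0$. Put $p_i=R(i)$. By (2), $p_aF(b)=p_bF(a)$ and $p_bH(c)=p_cH(b)$, so $p$ is positive.

By (2) again, $R(ij)/(p_ip_j)$ takes one value on $ab,ac,bc$ and one value on $ba,ca,cb$. Since $F(ab)=F(ba)$, these are the same number $\rho$. Now $G(**)=(p_a+p_b)(1-\rho p_c)$, so
$$\rho\,p_ap_b=F(ab)(p_a+p_b)(1-\rho p_c).$$
This equation has a unique solution $\rho$, which is positive. Put $\delta=1/\rho-1$. Note that $F$ and $H$ determine $p$ and $\delta$.

Let $m_i=-p_i/\delta$ if this is a positive integer, and $m_i=\infty$ otherwise. Let $m=m_a+m_b+m_c$. Call $w$ *feasible* if $|w|_i\le m_i$ for all $i$, or equivalently if $\omega(w)\ne0$.

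*Claim: for each integer $t\le m$ there is $\kappa_t>0$ with $R=\kappa_t\omega$ on words of length $t$.*

This holds for $t\le2$ by the above and (1). Assume it for all lengths up to $t$, where $2\le t<m$. In particular, feasible words of length at most $t$ have $\omega>0$.

(i) *For $s\le\min(t,m_a+m_b)$, $F$ is a positive multiple of $\omega$ on $A^s$, and symmetrically for $H$.* Indeed, $F(u)G(*^s)=\kappa_s\omega(u)$ for $u\in A^s$, and some such $u$ is feasible.

(ii) *If $|w|=t+1$ and $R(w)>0$, then $w|A$ has length at most $m_a+m_b$, and symmetrically for $B$.* Suppose not. The prefix of length $t$ is feasible, so $w|A$ has length $m_a+m_b+1$ and $w$ ends in $A$. Since $F$ is stationary and $F(a)>0$, we can refill the $A$-positions so that the word ends in $a$ and still has positive probability. Its prefix is again feasible. The word therefore has $m_a+1$ letters $a$, $m_b$ letters $b$, and $t-m_a-m_b<m_c$ letters $c$.

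By (i) for $H$, changing one $b$ to $c$ keeps the probability positive. The $A$-part of the result has length $m_a+m_b\le t$ and is infeasible. This contradicts (i).

(iii) *A nonconstant word $w$ of length $t+1$ with $R(w)>0$ is feasible.* By (i) and (ii), $w|A$ is feasible if $w$ contains $c$, and $w|B$ is feasible if $w$ contains $a$. By symmetry, it remains to bound $|w|_a$ when $w$ contains $a$ and $b$ but not $c$. As $H(c)>0$, we can refill the $B$-positions to include a $c$ while keeping the probability positive. This preserves $|w|_a$, so $|w|_a\le m_a$.

(iv) *$R/\omega$ is constant on the nonconstant feasible words of length $t+1$.* By (2) and (i), the ratio is preserved by two moves:

- a feasible refill of the $A$-positions of a word containing $c$;
- a feasible refill of the $B$-positions of a word containing $a$.

We show that these moves connect all the words in question.

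First, each can be moved to a word with all three letters. By symmetry assume it contains $c$. If it has two or more $A$-positions, refill them using both $a$ and $b$. If it has one, put $a$ there and refill the other $t\ge2$ positions using both $b$ and $c$.

In a word with all three letters, we may exchange an $a$ with a $b$, or a $b$ with a $c$. These exchanges generate all rearrangements. We may also transfer a unit of count from a letter $i$ with $|w|_i\geq2$ to a letter $j$ with $|w|_j<m_j$. This is a single move unless $\{i,j\}=\{a,c\}$. To transfer from $a$ to $c$, change a $b$ to $c$ and then an $a$ to $b$. Such transfers connect all feasible positive count vectors with sum $t+1$, which proves (iv).

By (iii) and (iv), $R=\kappa\omega$ on all nonconstant words of length $t+1$, for some $\kappa$. Summing over the extensions of a nonconstant feasible word of length $t$ and using (1) gives
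$$\kappa_t=\kappa(1+t\delta).\tag{3}$$
Then $R(i^{t+1})=R(i^t)-\sum_{j\ne i}R(i^tj)=\kappa\,\omega(i^{t+1})$, by (1) and (3). A nonconstant feasible word of length $t+1$ has all counts at most $t$, so its weight $\omega$ is positive. Hence $\kappa\ge0$, and $\kappa\neq0$ by (3). The claim follows.

If $\delta\geq0$, the claim proves the lemma. If $\delta<0$, then (3) gives $1+t\delta>0$ for all $t<m$. Thus $m$ is finite, $m=-1/\delta$, and the first $m$ symbols are a uniformly random word with counts $m_a,m_b,m_c$.

Given $Y/A$, the sequence $(\sigma Y)|A$ is either $Y|A$ or its shift, so it has law $F$. The same holds for $B$. Hence every shift of $Y$ satisfies the hypotheses with the same $F$ and $H$, and therefore with the same $p$ and $\delta$. All windows of length $m$ thus have the same counts, which forces $Y_{t+m}=Y_t$. ∎

*Proof of Theorem 1.* Let $X^{(a)},X^{(b)},X^{(c)}$ be the substreams on $A\setminus B$, $A\cap B$, $B\setminus A$, and let $X^{(0)}=X/(A\cup B)$. Let $Y$ record which of the three pieces contains each symbol of $X|(A\cup B)$. That $A$ and $B$ are modules means
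$$\big(Y|\{a,b\},X^{(a)},X^{(b)}\big)\ \text{ is independent of }\ \big(Y/\{a,b\},X^{(c)},X^{(0)}\big),$$
$$\big(Y|\{b,c\},X^{(b)},X^{(c)}\big)\ \text{ is independent of }\ \big(Y/\{b,c\},X^{(a)},X^{(0)}\big).$$
By Lemmas 1(a) and 2, $Y$ is an urn source.

Condition on $Y$ beginning with a word $w$ of positive probability. In each line above, this event is the intersection of an event on the left with an event on the right. Both independences therefore survive, and together they make the four $X^{(i)}$ conditionally mutually independent. Let $\lambda_i(w)$ be the conditional law of $X^{(i)}$. The same observation shows that

- $\lambda_a(w)$ is determined by $w|\{a,b\}$, and also by $w/\{b,c\}$;
- $\lambda_b(w)$ is determined by $w|\{a,b\}$, and also by $w|\{b,c\}$;
- $\lambda_0(w)$ is determined by $w/\{a,b\}$, and also by $w/\{b,c\}$.

We show that these laws do not depend on $w$. The case of $\lambda_c$ is symmetric to that of $\lambda_a$.

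Suppose $\delta\ge0$, so that all words have positive probability. Changing each $b$ to $c$ and deleting the $c$'s gives $\lambda_a(w)=\lambda_a(a^{|w|_a})$. Deleting the $c$'s and then the $a$'s gives $\lambda_b(w)=\lambda_b(b^{|w|_b})$. For $i\in\{a,b\}$, conditioning on the next symbol expresses $\lambda_i(i^s)$ as a proper convex combination of itself and $\lambda_i(i^{s+1})$, so the two are equal. Finally $\lambda_0(w)=\lambda_0(b^{|w|})$, and averaging over words of that length shows that this is the unconditional law.

Suppose $\delta<0$. It suffices to show invariance under rearrangements of one period $w$. The law $\lambda_0$ is invariant under exchanging an $a$ with a $b$, or a $b$ with a $c$. The law $\lambda_b$ is invariant under adjacent swaps involving an $a$ or a $c$. The law $\lambda_a$ is invariant under moving a $c$ and under $cab\leftrightarrow bac$, hence under all adjacent swaps. In each case the moves generate all rearrangements.

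So $Y$ and the four $X^{(i)}$ are mutually independent, which is the first assertion. If $X$ is ergodic, then so is $Y$ by Lemma 1(a), and Proposition 1 applies. ∎

### 3.2 The Interleaving Tree

A module is *strong* if it overlaps no module. The strong modules form a tree under inclusion. By Theorem 1, Proposition 1 and Lemma 1, the modules satisfy the hypothesis of the following result.

**Proposition 2 (Chein, Habib and Maurer [4]).** *Let a family of nonempty subsets of $\Sigma$ contain $\Sigma$ and the singletons. Suppose it contains the union, intersection, differences and symmetric difference of any two overlapping members. Then every member is a union of children of a node in the tree of strong members. At each internal node, either all nonempty unions of children are members, or only the single children and the node itself are.*

**Lemma 3.** *A source $I$ on $k\geq3$ symbols in which every nonempty set is a module is an urn source.*

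*Proof.* The case $k=3$ is Lemma 2. For $k>3$, both $I/\{1,2\}$ and $J=I/\{3,\dots,k\}$ are urn sources, by Lemma 1(d) and induction. They have a common two-symbol quotient, so they have the same $\delta$. Let $p$ be the frequency vector of $I$. If $\delta<0$, every $p_i/\delta$ is an integer, so the urn source $(p,\delta)$ exists in all cases.

Since $I|\{1,2\}=J|\{1,2\}$, Proposition 1 shows that $I$ and this urn source have the same substream and the same quotient for the module $\{1,2\}$. Hence they are equal. ∎

*Proof of Theorem 2.* By Lemma 1, $X$ is a nested interleaving along the tree of strong modules. By Proposition 2 and Lemma 3, each switch is prime or an urn source, and the modules are as stated.

Let $X$ be ergodic. Then all the switches are ergodic, so each is prime or memoryless. Suppose a node and its child $C$ both have memoryless switches. The combined switch on the children and siblings of $C$ is then memoryless. The union of one child and one sibling is therefore a module overlapping $C$, which is impossible. So the representation is reduced.

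We prove uniqueness by induction on $n$. Let $\Pi_0$ be the root partition of our tree and $\Pi$ that of another reduced representation. It suffices to show $\Pi=\Pi_0$.

Suppose a block $S$ of $\Pi_0$ lies in no block of $\Pi$. Being strong, it is a union of at least two, but not all, blocks of $\Pi$. Then $X/\Pi$ is not prime, so it is memoryless. The union of a block inside $S$ and a block outside $S$ is then a module overlapping $S$, a contradiction. Thus $\Pi_0$ refines $\Pi$.

Suppose a block $V$ of $\Pi$ contains at least two blocks of $\Pi_0$. Then $X/\Pi_0$ is not prime, so it is memoryless, and hence so is $X/\Pi$. Joining our subtrees inside $V$ under a memoryless root gives a reduced representation of $X|V$. By induction, this is the subtree at $V$ in the other representation. That representation then has a memoryless root with a memoryless child, a contradiction. ∎

### 3.3 Finding the Tree

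Let $X^Z$ be $X$ with each symbol outside $Z$ replaced by a blank. For disjoint sets $W$ and $Z$, write $W\perp Z$ if $X|W$ and $X^Z$ are independent. An *independence query* asks whether $W\perp Z$. The relation holds for $Z=\emptyset$, and it is preserved when $Z$ shrinks. A set $W$ is a module exactly when $W\perp\Sigma\setminus W$.

**Lemma 4.** *If $V$ is a module, $W\subseteq V$ and $W\perp Z\cap V$, then $W\perp Z$.*

*Proof.* Let $Y=X|V$, and let $T_1<T_2<\cdots$ be the times at which $X$ is in $V$. These times are independent of $Y$. Fix a bounded function $g$ of $X|W$ with mean zero, and symbols $z_1,\dots,z_r\in Z\cap V$. For increasing tuples $s$, put $T_s=(T_{s_1},\dots,T_{s_r})$ and
$$\nu(s)=\mathbb E\Big[g\prod_i\mathbf 1[Y_{s_i}=z_i]\Big].$$
The hypothesis gives $\sum_s\nu(s)\Pr[T_s=t]=0$ for every increasing tuple $t$.

Suppose $\nu\not\equiv0$. Take the lexicographically least $s$ with $\nu(s)\ne0$, and then the least $t$ with $\Pr[T_s=t]>0$. If $s'>s$ lexicographically, then $T_{s'}>T_s\geq t$ almost surely. So the sum for $t$ has exactly one nonzero term, a contradiction.

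Hence $X|W$ is independent of $Y^{Z\cap V}$. Finally, $X^Z$ is a function of $Y^{Z\cap V}$ and $X/V$, and $X/V$ is independent of $Y$. ∎

The following routine resembles Ryabko's procedure for splitting random variables into independent groups [8]. Lemma 4 is what makes it valid for interleavings.

```
Least_Module(a, b)
   W ← {a, b}
   While W ⊥ Σ\W fails
      List Σ\W as z_1, ..., z_r
      By binary search find j such that W ⊥ {z_1, ..., z_(j-1)} holds
         and W ⊥ {z_1, ..., z_j} fails
      Add z_j to W
   Return W
```

*Proof of Theorem 3.* By Lemma 4, any module containing $W$ contains the chosen $z_j$. So the routine returns the least module $C_{ab}$ containing $a$ and $b$, using $O(n\log n)$ queries. Run it for all pairs.

If a set $W$ overlaps a module $B$, then it overlaps $C_{cd}$ for any $c\in W\cap B$ and $d\in B\setminus W$. Starting from $C_{ab}$, repeatedly add any $C_{cd}$ that overlaps the current set. By Theorem 1 the set remains a module, and it stays inside every strong module containing $a$ and $b$. It therefore ends as the least such strong module. Every internal node arises in this way. ∎

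## 4 Nested Markov Mixtures

The revealing triples of [1] test whether the two neighbors of a symbol $c$ are dependent given $c$. We replace the neighbors by symbol counts over long windows. The resulting covariances split into orthogonal parts, one for each node that does *not* contain $c$. This gives an additive distance on the tree, from which the tree can be read off as in phylogenetics [3].

Let $M_v$ be the chain at an internal node $v$, with stationary distribution $\pi_v$ and trajectory $\xi^v$. Let $p_v$ be the total frequency of the symbols in $v$. For a child $i$ of $v$ we have $\pi_v(i)=p_i/p_v\geq\mu$. Note that $n\le1/\mu$.

Given a window of $L$ steps, let $N_v$ count the symbols in it that belong to $v$. This count depends only on the trajectories of the proper ancestors of $v$. For a symbol $a$ and a child $i$ of $v$, define
$$f_{v,a}(i)=\frac{\mathbf 1[a\in i]}{p_i}-\frac{\mathbf 1[a\in v]}{p_v}.$$
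This function has mean zero under $\pi_v$ and is bounded by $1/\mu$. Let $S_{v,a}$ be its sum over the $N_v$ outputs of $v$ in the window. Along the path of each token these functions telescope, so
$$\frac{N_a}{p_a}-L=\sum_vS_{v,a}.\tag{4}$$

### 4.1 Mixing

**Lemma 5.** *There is an integer $\tau=O(n^4Q\mu^{-1}\log(1/\mu))$, with $\tau\ge\max(Q,1/\mu)$, such that for all $v$ and $m$, each row of $M_v^m$ is within $2^{-\lfloor m/\tau\rfloor}$ of $\pi_v$ in total variation.*

*Proof.* Drop the subscript $v$ and put $r=n^2$. Wielandt's theorem [10] says that an irreducible aperiodic chain on $k$ states has $M^j>0$ for all $j\ge(k-1)^2+1$. So $M^r>0$.

Let $f$ have mean zero and norm one in $L^2(\pi)$. Put $f_s=M^sf$ and
$$\ell_s=\|f_s\|^2-\|f_{s+1}\|^2=\sum_{i,j}\pi(i)M(i,j)\big(f_s(j)-f_{s+1}(i)\big)^2 .$$
Whenever $M(i,j)>0$, we have $|f_s(j)-f_{s+1}(i)|\le\sqrt{Q\ell_s/\mu}$. Sum this along a path of length $r$ from a fixed $i_0$ to any $j$. By Cauchy–Schwarz,
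$$\big(f(j)-f_r(i_0)\big)^2\le\frac{rQ}{\mu}\big(1-\|f_r\|^2\big).$$
The $\pi$-average of the left side is at least $1$. Hence $\|M^rf\|^2\le1-\mu/(rQ)$.

Since $\|g\|_\infty\le\mu^{-1/2}\|g\|$, iterating gives a $\tau$ of the stated size for which any two rows of $M^\tau$ are within $1/2$ in total variation. The maximum distance between rows is submultiplicative, which gives the lemma. ∎

Put $L_0=64\tau^6$ and $\theta_L=(3/4)^{\lfloor L/L_0\rfloor}$.

**Lemma 6.** *From any initial states, the first $L$ steps satisfy $\mathbb E\,2^{-\lfloor N_v/\tau\rfloor}\le\theta_L$ for every node $v$, including the leaves. After these steps, the joint state of the chains is within $n\theta_L$ of $\bigotimes_v\pi_v$ in total variation.*

*Proof.* By Lemma 5,
$$\big|\mathbb E\,f_{v,a}(\xi^v_s)f_{v,a}(\xi^v_t)\big|\le2\tau^2\,2^{-\lfloor|t-s|/\tau\rfloor}.$$
Since $N_v\le L$ is independent of $\xi^v$, we get $\mathbb ES_{v,a}^2\le8\tau^3L$. There are fewer than $\tau$ internal nodes, so (4) and Chebyshev's inequality give $\Pr[N_a<p_aL/2]\le32\tau^5/L$.

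Call a block of $L_0$ steps *good* if it contains every symbol at least $\tau$ times. By a union bound, each block is good with probability at least $1/2$, whatever happened before it. As $\lfloor N_v/\tau\rfloor$ is at least the number of good blocks, the first bound follows.

For the second, order the internal nodes with ancestors first. Given the trajectories of all earlier nodes, the final state of $v$ is within $2^{-\lfloor N_v/\tau\rfloor}$ of $\pi_v$. Take expectations and add over $v$. ∎

### 4.2 The Covariance Identity

Extend the stationary stream to all integer times. Superscripts $-$ and $+$ refer to the windows $[-L,-1]$ and $[1,L]$. Define
$$\Delta^L_c(a,b)=\operatorname{Cov}\Big(\frac{N^-_a}{p_a},\ \frac{N_b^+}{p_b}\ \Big|\ X_0=c\Big).$$
For an internal node $v$, put $\tilde M_v=M_v-\mathbf 1\pi_v$ and $\Lambda_v=\sum_{m\geq1}m\tilde M_v^m$. If $a$ and $b$ lie in children $i$ and $j$ of $v$, possibly equal, set
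$$D_v(a,b)=\frac{\Lambda_v(i,j)}{p_v\,p_j}.$$
Set $D_v(a,b)=0$ if $a$ or $b$ lies outside $v$. Finally, let $\Delta_c=\sum_{v\not\ni c}D_v$.

**Lemma 7.** *For all $a,b,c$, we have $|\Delta_c^L(a,b)-\Delta_c(a,b)|\le(\tau L)^{O(1)}\theta_L$.*

*Proof.* Call a quantity of this size *negligible*. Build the stream from independent two-sided stationary trajectories, where $\xi_0^v$ is the first output of $v$ used at a time $\geq0$. The event $X_0=c$ fixes $\xi^v_0$ for each $v\ni c$ and constrains nothing else. We condition on it throughout. The trajectories then remain independent, and those with $v\not\ni c$ remain stationary. By Lemma 6,
$$\mathbb E\,2^{-\lfloor N_v^\pm/\tau\rfloor}\le\tau\theta_L.\tag{5}$$

Let $\mathcal G_v$ be the $\sigma$-field generated by all trajectories except $\xi^v$. Then $\mathbb E[S^\pm_{v,a}\mid\mathcal G_v]$ is the sum of the first $N_v^\pm$ terms of a deterministic series. Its $j$-th term is $O(\tau^22^{-\lfloor j/\tau\rfloor})$, by Lemma 5 and, for the past window, Bayes' rule. By (5), this conditional expectation differs from a constant by a negligible amount in $L^1$.

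Use (4) to expand $\Delta_c^L(a,b)$ into the terms $\operatorname{Cov}(S^-_{u,a},S^+_{v,b})$. All the sums $S$ are bounded by $\tau L$.

If $u\ne v$, one of the two is not an ancestor of the other. Suppose $v$ is not an ancestor of $u$; the other case is symmetric. Then $S^-_{u,a}$ is $\mathcal G_v$-measurable, so we may replace $S^+_{v,b}$ by $\mathbb E[S^+_{v,b}\mid\mathcal G_v]$. The term is therefore negligible.

If $u=v$, the law of total covariance shows that the term equals $\mathbb E\operatorname{Cov}(S^-_{v,a},S^+_{v,b}\mid\mathcal G_v)$ up to a negligible error. This is zero unless $a,b\in v$. There are two cases.

If $c\in v$, the two sums lie on opposite sides of the fixed state $\xi^v_0$. By the Markov property, the conditional covariance is zero.

If $c\notin v$, the sums cover adjacent stretches of a stationary chain. With $i$ and $j$ the children containing $a$ and $b$, the conditional covariance is
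$$\sum_{s=1}^{N_v^-}\ \sum_{t=0}^{N_v^+-1}\frac{\tilde M_v^{s+t}(i,j)}{p_v\,p_j}.$$
The exponent $m$ occurs at most $m$ times, and exactly $m$ times if $m\le\min(N_v^-,N_v^+)$. By Lemma 5 and (5), the expectation is $D_v(a,b)$ up to a negligible error. ∎

Equip matrices with the inner product $\langle D,D'\rangle=\sum_{a,b}p_ap_bD(a,b)D'(a,b)$. Put $\eta=\mu/(324Q^4)$.

**Lemma 8.** *For all symbols $c$ and $d$,*
$$h(c,d):=\langle\Delta_d,\ \Delta_d-\Delta_c\rangle=\sum_{v\ni c,\ v\not\ni d}\|D_v\|^2 .$$
*Moreover, $\|D_v\|^2\geq\eta$ for every non-root internal node $v$.*

*Proof.* The identity follows once the $D_v$ are shown to be pairwise orthogonal. Disjoint nodes give disjoint supports. If $u\subsetneq v$, then $D_v$ is constant on $u\times u$. Also $\sum_bp_bD_u(a,b)=0$ for every $a$, because $\Lambda_u\mathbf 1=0$. So $\langle D_u,D_v\rangle=0$.

A non-root chain is not memoryless, so two entries in some column of $M_v$ differ, necessarily by at least $1/Q^2$. Thus $\tilde M_v$ has an entry of absolute value at least $1/(2Q^2)$. Now $\tilde M_v=(I-\tilde M_v)^2\Lambda_v$, and each row of $I-\tilde M_v$ has absolute sum at most $3$. So $\Lambda_v$ has an entry of absolute value at least $1/(18Q^2)$. Hence
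$$\|D_v\|^2=\sum_{i,j}\frac{p_i}{p_v^2\,p_j}\Lambda_v(i,j)^2\geq\eta.\qquad∎$$

### 4.3 The Algorithm

```
Infer_Nested_Mixture(X)
   Estimate every h(c, d) to within η/5
   For each symbol c
      Sort all symbols d by increasing estimate of h(c, d)
      Cut the list wherever consecutive values differ by more than η/2
      Declare Σ, and each initial segment ending at a cut, to be internal nodes
   For each internal node v
      Estimate M_v from the sequence of children of v that X visits
      Round each entry to the nearest fraction with denominator at most Q
```

*Proof of Theorem 4.* Let $v_1\subset\dots\subset v_r=\Sigma$ be the internal nodes containing $c$, and put $v_0=\emptyset$. By Lemma 8, $h(c,\cdot)$ is constant on each layer $v_j\setminus v_{j-1}$ and increases by at least $\eta$ from one layer to the next. The estimates differ by at most $2\eta/5$ within a layer and by at least $3\eta/5$ between layers. So accurate estimates give exactly the right tree.

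To obtain them, note that the entries of $\Delta_c$ are $O(\tau^5)$ by Lemma 5, and that $1/\eta=\tau^{O(1)}$. It therefore suffices to know every $p_a$ and $\Delta_c(a,b)$ to within $\tau^{-C}$, for an absolute constant $C$. By Lemma 7, we may use $\Delta_c^L$ in place of $\Delta_c$ for a suitable $L=O(\tau^6\log\tau)$.

Each $\Delta^L_c(a,b)$ is a fixed rational expression in $p_a,p_b,p_c$ and the stationary means of
$$\mathbf 1[X_0=c]\,N_a^-,\qquad \mathbf 1[X_0=c]\,N_b^+,\qquad \mathbf 1[X_0=c]\,N_a^-N_b^+ .$$
Its denominators are products of frequencies, each at least $\mu$. All these quantities are means of functions of $2L+1$ consecutive symbols, bounded by $L^2$.

Read $s$ such windows, each preceded by a gap of $g$ steps. By Lemma 6, their joint law is within $sn\theta_g$ of that of $s$ independent stationary windows. By Hoeffding's inequality, $s=\tau^{O(1)}\log(2/\varepsilon)$ and $g=O(L_0\log(sn/\varepsilon))$ give the required accuracy with probability at least $1-\varepsilon/2$.

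Once the tree is known, the stream reveals the outputs of every chain. The states following successive visits of $\xi^v$ to $i$ are independent samples from row $i$ of $M_v$. With probability at least $1-\varepsilon/4$, the first $O(Q^4\log(n/\varepsilon))$ samples of each row estimate all entries with error less than $1/(2Q^2)$, and rounding is then exact. By Lemma 6 and Markov's inequality, a stream of polynomial length contains that many samples of every row with probability at least $1-\varepsilon/4$. ∎

## 5 Conclusions and Open Problems

Uniqueness of deinterleaving does not depend on the Markov property. Stationarity and independence already give a canonical tree, and urn sources are the only reason that components can overlap. For Markov switches, one family of third-order statistics reveals all levels of the hierarchy at once.

We have not optimized the polynomial in Theorem 4, and its degree is large. For switches of higher order, Theorems 2 and 3 still apply. However, a single symbol no longer separates the past of a chain from its future, so Lemma 7 fails. We do not know whether nested mixtures of chains of a fixed order greater than one can be inferred from a stream in polynomial time.
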